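# Distributional Equivalence in Linear Non-Gaussian Models with Latents and Cycles: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Albrecht, Spirtes and Zhang (2026) determined when two irreducible linear non-Gaussian models, with arbitrary latent variables and cycles, are distributionally equivalent. They gave a graphical criterion and a transformational characterization that uses at most one cycle reversal. We give a short, self-contained proof of both. The key observation is that, on the complement of a linearly closed set of vertices, the edge ranks in their criterion simply count nonzero columns. The proof needs no path ranks, no theorem on matroids, and no identifiability theorem for independent component analysis. We also make the statement precise. It fails if equivalence means exact equality of distribution sets, even on three observed variables. It holds for equality up to closure and for exact equality outside a null set of edge weights.

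## 1 Introduction

Causal discovery can recover a graph only up to the other graphs that explain the same data. For linear non-Gaussian models this ambiguity is often small. A fully observed acyclic graph is identifiable (Shimizu et al., 2006), and a fully observed cyclic graph is identifiable up to reversal of disjoint cycles (Lacerda et al., 2008). Latent variables create further ambiguities (Hoyer et al., 2008; Salehkaleybar et al., 2020).

Dai et al. (2026), henceforth DASZ, treated latents and cycles together. Their main result has two parts. Their Theorem 2 decides equivalence by comparing bipartite matchings, and their Theorem 3 connects equivalent graphs by local operations.

Their proof starts from the identifiability of overcomplete independent component analysis (OICA). It converts matrix ranks into counts of disjoint paths, dualizes these into matchings, and invokes a representation theorem for transversal matroids. It then analyzes all ways of adding a column to a presentation of such a matroid.

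How much of this does the result require? We show that elementary linear algebra and one compactness argument suffice. Our contributions are as follows:

1. We read the admissible edge additions as a linear closure, so that each becomes a column operation (§3.1).
2. We prove a counting lemma that treats latent and observed vertices by the same one-column substitution (§3.2).
3. We replace OICA identifiability by a direct argument with bounded noise (§3.3).
4. We obtain both theorems from one cycle of implications. The operations come in a fixed order: add, reverse once, delete (§4).

The theorem and the operations are due to DASZ, and several ideas have classical counterparts, credited in Appendix B. Complete proofs are in Appendix A. They use no result of DASZ.

## 2 Problem Setup

We recall the models and operations in §2.1 and fix the meaning of equivalence in §2.2.

### 2.1 Preliminaries

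**Graphs.** A digraph $G$ may have cycles but has no self-loops. Its vertex set is $V=L\sqcup X$, with $L$ latent and $X\ne\varnothing$ observed. The *out-set* of a vertex $v$ is $S_v=S_v^G:=\{v\}\cup\operatorname{ch}_G(v)$. We omit braces around singletons in unions and differences.

**Models.** A weight matrix $B\in\mathbb R^{V\times V}$ *follows* $G$ if $B_{j,v}=0$ whenever $v\to j$ is not an edge. The set $\mathcal P(G)$ consists of the laws of $((I-B)^{-1}E)_X$. Here $B$ follows $G$, the matrix $I-B$ is invertible, and $E$ has independent, non-constant, non-Gaussian entries.

**Edge ranks.** For $Z,Y\subseteq V$, let $r_G(Z,Y)$ be the largest number of vertices $v\in Y$ that can be assigned distinct representatives in $S_v\cap Z$. Put
$$\operatorname{bases}_G(Y):=\{Z\subseteq V:\ r_G(Z,Y)=|Z|=|Y|\}.$$

**Admissible operations.** DASZ use the following.

- *Edge addition.* For $j\in R:=V\setminus S_v$, adding $v\to j$ is admissible if $r_G(R\setminus j,\,L\setminus v)<r_G(R,\,L\setminus v)$.
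- *Edge deletion.* A deletion is admissible if it undoes an admissible addition.
- *Cycle reversal.* Choose any collection of vertex-disjoint simple cycles, possibly empty. Let $\tau$ send each of their vertices to its predecessor and fix all other vertices. Reverse the edges of these cycles, and replace every other edge $v\to j$ by $v\to\tau(j)$.

### 2.2 Equivalence and Irreducibility

DASZ define equivalence as $\mathcal P(G)=\mathcal P(H)$, but pass to Zariski closures in their §3.1. Some such relaxation is necessary.

**Example 1 (Exact equality is too strict).** Let $G$ be $X_3\to X_1\rightleftarrows X_2$, with no latents. Reversing its cycle gives $H$, namely $X_3\to X_2\rightleftarrows X_1$. With zero weights on the cycle and uniform noise, $G$ generates $(E_1+E_3,\,E_2,\,E_3)$. Under every law in $\mathcal P(H)$, some $X_1-aX_2$ is independent of $X_3$. Here their covariance is $\operatorname{Var}E_3>0$ for every $a$. Hence $\mathcal P(G)\ne\mathcal P(H)$.

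We therefore work up to closure, as Améndola et al. (2020) do for cyclic Gaussian models.

**Definition 1 (Equivalence and irreducibility).** Let $\overline{\mathcal P}(G)$ be the closure of $\mathcal P(G)$ under convergence in law. Two digraphs with observed set $X$ are *equivalent*, written $G\sim H$, if $\overline{\mathcal P}(G)=\overline{\mathcal P}(H)$. A digraph is *irreducible* if no equivalent digraph has fewer vertices.

Lemma 5 shows that these irreducible models are exactly those described by the graphical condition of DASZ. For them, Proposition 1 shows that $\sim$ agrees with the Zariski reading, and with exact equality outside a null set of weights.

## 3 Developing Linear Tools for Characterizing Equivalence

It helps to drop the normalization of the diagonal of $I-B$. Let $\mathcal M(G)$ be the vector space of real $V\times V$ matrices $M$ whose column $m_v$ is supported in $S_v$ for every $v$. We call $m_l$, $l\in L$, the *latent columns*.

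For invertible $M$, the *mixing matrix* is $A=A(M):=(M^{-1})_{X,:}$, with columns $a_j$. It is the unique solution of
$$Am_l=0\quad(l\in L),\qquad Am_x=e_x\quad(x\in X),\tag{1}$$
where $e_x$ is a standard basis vector. In particular, the latent columns form a basis of $\ker A$. We use two routine facts, checked in §A.1.

**(F1)** The maximum of $\operatorname{rank}M_{Z,Y}$ over $\mathcal M(G)$ is $r_G(Z,Y)$. The matrices attaining all these maxima, called *generic*, form an open set of full measure. They are invertible and have no zero on the diagonal. Moreover, $r_G(Z,Y)=\max\{|Z\cap Z'|:Z'\in\operatorname{bases}_G(Y)\}$.

**(F2)** Let $\Omega$ be a dense subset of $\mathcal M(G)$ consisting of invertible matrices. Then $\overline{\mathcal P}(G)$ is the closure of the laws of $A(M)E$, where $M\in\Omega$ and $E$ has arbitrary independent entries.

### 3.1 Admissible Operations via Linear Closure

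**Definition 2 (Closed sets and saturation).** For generic $M$ and $F\subseteq V$, put
$$\operatorname{cl}_G(F):=\{j\in V:\ a_j\in\operatorname{span}(a_i:i\in F)\}.$$
The set $F$ is *closed* if $\operatorname{cl}_G(F)=F$. The *saturation* $G^*$ is the digraph with out-sets $\operatorname{cl}_G(S_v)$.

The first lemma shows that the choice of $M$ does not matter.

**Lemma 1 (Closure via edge ranks).** *Let $M$ be generic, $R=V\setminus F$ and $j\in R$. The following are equivalent:*

1. *$j\in\operatorname{cl}_G(F)$;*
2. *some linear combination of the latent columns agrees with $e_j$ on $R$;*
3. *$r_G(R\setminus j,L)<r_G(R,L)$.*

*Thus $r_G(\cdot,L)$ determines $\operatorname{cl}_G$, and adding $v\to j$ is admissible exactly when $j\in\operatorname{cl}_G(S_v)\setminus S_v$.*

By condition 2, latent columns can cancel the weight of an admissible edge. By (1), this leaves $A$ unchanged. A cycle reversal is just a row permutation of $M$.

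**Lemma 2 (The operations preserve equivalence).**

1. *An admissible addition preserves equivalence and the operator $\operatorname{cl}$. Hence $G$ reaches $G^*$ by admissible additions.*
2. *$H$ is a cycle reversal of $G$ if and only if some permutation $\tau$ of $V$ satisfies $S^H_v=\tau(S^G_v)$ for all $v$. Cycle reversals and relabelings of $L$ preserve equivalence.*

### 3.2 Edge Ranks as Counts

The next lemma is the heart of the proof. Outside a closed set, the relevant matching problems are trivial: all vertices that have a possible partner can be matched at once.

**Lemma 3 (Counting lemma).** *Let $F$ be closed, and let $Y=L$ or $Y=L\cup x$ with $x\in X$. Then*
$$\#\{v\in Y:\ S_v\subseteq F\}=|Y|-r_G(V\setminus F,\,Y).$$

So the edge ranks tell us how many out-sets lie in each closed set. These counts determine the out-sets of $G^*$, up to the order of the latent ones.

**Example 2 (Saturating and counting).** The first digraph in Figure 3 of DASZ has edges $L_1\to X_1,X_2$, then $L_2\to X_2,X_3$, and $X_2\to X_3$. Its five mixing columns lie in $\mathbb R^3$, and the only coplanar triples are $\{L_1,X_1,X_2\}$ and $F=\{L_2,X_2,X_3\}$. Every out-set is closed except $S_{X_2}$, whose closure is $F$. So $X_2\to L_2$ is the only admissible addition. The values $r_G(V\setminus F,L)=r_G(V\setminus F,L\cup X_2)=1$ record that $F$ contains one latent out-set and the out-set of $X_2$.

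### 3.3 From Distributions to Mixing Matrices

Equivalence concerns whole sets of distributions, so we may test it with any noise we like. With bounded noise, the directions of the mixing columns can be read from the support.

**Lemma 4 (Bounded noise reveals the columns).** *Let $A$ have $n$ nonzero, pairwise nonparallel columns, and let $E$ have independent entries, uniform on $[-1,1]$. Suppose $A_kE^{(k)}\to AE$ in law, where each $A_k$ has $m$ columns and each $E^{(k)}$ has independent entries. Then $m\ge n$. If $m=n$, then after rescaling columns by nonzero factors, a subsequence of $(A_k)$ converges to a column permutation of $A$.*

Irreducibility supplies the hypothesis on $A$.

**Lemma 5 (Irreducible models).** *The following are equivalent:*

1. *$G$ is irreducible;*
2. *for generic $M$, the columns of $A(M)$ are nonzero and pairwise nonparallel;*
3. *every nonempty $U\subseteq L$ has at least two children outside $U$.*

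Condition 3 is the one in Proposition 1 of DASZ.

## 4 The Graphical and Transformational Characterizations

Equivalent irreducible digraphs have equally many vertices by definition, so we give them a common vertex set.

**Theorem 1 (Theorems 2 and 3 of DASZ).** *For irreducible digraphs $G$ and $H$ on $V=L\sqcup X$, the following are equivalent:*

- **(a)** *$G\sim H$.*
- **(b)** *There is a permutation $\pi$ of $V$ with $\operatorname{bases}_G(Y)=\pi(\operatorname{bases}_H(Y))$ for $Y=L$ and for every $Y=L\cup x$, $x\in X$.*
- **(c)** *$G$ can be transformed into $H$, up to relabeling $L$, by admissible additions, then at most one cycle reversal, then admissible deletions.*
- **(d)** *$G$ can be transformed into $H$, up to relabeling $L$, by some sequence of admissible operations.*

In particular, exact equality $\mathcal P(G)=\mathcal P(H)$ implies (b), (c) and (d). Example 1 rules out the converse, but the converse fails only on a null set of weights. To state this, let $\mathcal A(G)$ consist of the matrices $A(I-B)$ with $B$ following $G$, together with their nonzero column scalings and column permutations.

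**Proposition 1 (Other readings of equivalence).** *Conditions (a)–(d) are also equivalent to each of the following:*

- **(e)** *For almost every weight matrix of either digraph and every choice of non-Gaussian noise, the observed law belongs to the set $\mathcal P$ of the other digraph.*
- **(f)** *$\mathcal A(G)$ and $\mathcal A(H)$ have the same Zariski closure.*

## 5 Conclusion and Limitations

Both characterizations follow from two observations: admissible additions replace each out-set by its closure, and edge ranks count these closures. We do not characterize exact equality of distribution sets, which is strictly finer by Example 1. Also, Lemma 4 chooses its own noise, so it does not replace OICA when a graph must be learned from one given distribution.

## Appendix A. Proofs of Main Results

### A.1 The Two Routine Facts

**(F1).** The monomials of a minor of $M$ are distinct and correspond to the perfect matchings of its columns to its rows. So the minor is a nonzero polynomial exactly when such a matching exists. It then vanishes only on a closed null set. The matching $v\mapsto v$ gives invertibility and the nonzero diagonal. The last formula holds because $M_{:,Y}$ has rank $|Y|$, so any independent set of its rows extends to $|Y|$ independent rows.

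**(F2).** A matrix $M\in\mathcal M(G)$ with no zero on the diagonal factors as $D(I-B)$, with $D$ diagonal and $B$ following $G$. If $M$ is invertible, then $A(M)=A(I-B)D^{-1}$, and $D^{-1}$ only rescales the noise. Such $M$ are dense in $\mathcal M(G)$, and non-constant non-Gaussian laws are dense among laws on $\mathbb R$. Finally, the law of $A(M)E$ is jointly continuous in the invertible matrix $M$ and the laws of the entries of $E$. ∎

### A.2 Proofs of the Linear Tools

**Proof of Lemma 1.** Condition 1 says that some vector of $\ker A$ agrees with $e_j$ on $R$. This is condition 2. Deleting row $j$ of $M_{R,L}$ projects its column space along $e_j$. So the rank drops exactly when that space contains $e_j$, which proves $2\Leftrightarrow3$.

For the last claim, take $F=S_v$. The column $m_v$ vanishes on $R$, so $L$ may be replaced by $L\setminus v$ in condition 3. ∎

**Proof of Lemma 2.** *Part 1.* Let $H$ arise from $G$ by an admissible addition $v\to j$. Fix all columns other than $m_v$ at their values in some generic matrix of $\mathcal M(G)$. This allows almost every choice of these columns.

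By Lemma 1, some combination $w$ of latent columns agrees with $e_j$ outside $S_v$. Since $m_v$ vanishes there, we may omit it from the combination. The choices for column $v$ form $\mathbb R^{S_v}$ in $G$, and in $H$ they form
$$\mathbb R^{S_v\cup j}=\mathbb R^{S_v}\oplus\mathbb Rw.\tag{2}$$
Adding a multiple of $w$ to column $v$ changes neither the determinant nor the span of the latent columns. By (1) it does not change $A$ either, because $Aw=0$.

Thus dense sets of invertible matrices in $\mathcal M(G)$ and $\mathcal M(H)$ yield the same mixing matrices and the same latent spans. Now (F2) gives $G\sim H$, and (F1) gives $r_G(\cdot,L)=r_H(\cdot,L)$. So $\operatorname{cl}_G=\operatorname{cl}_H$, and the missing edges of $G^*$ remain admissible as we add them one by one.

*Part 2.* In a cycle reversal, let $v$ lie on a chosen cycle, with predecessor $p$ and successor $s$. The elements $v,s$ of its out-set are replaced by $p=\tau(v)$ and $v=\tau(s)$. Every other element $j$ of any out-set is replaced by $\tau(j)$. Hence $S_v^H=\tau(S_v^G)$ for all $v$.

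Conversely, suppose this identity holds for a permutation $\tau$. Since $v\in S_v^H$, we have $\tau^{-1}(v)\in S_v^G$. So the nontrivial cycles of $\tau^{-1}$ are disjoint cycles of $G$ with predecessor map $\tau$, and reversing them gives $H$.

A reversal permutes the rows of $M$. A relabeling of $L$ permutes its rows and its latent columns. Both only permute the columns of $A(M)$, so (F2) applies. ∎

**Proof of Lemma 3.** Let $R=V\setminus F$ and let $M$ be generic. Columns with $S_v\subseteq F$ vanish on $R$. It suffices to show that the other columns of $M_{R,Y}$ are independent.

Take any $v\in V$ with $S_v\not\subseteq F$, and pick $j\in S_v\cap R$. Since $F$ is closed, Lemma 1 shows that $e_j$ is outside the column space of $M_{R,L}$. Replace $m_v$ by $e_j$, obtaining $M'\in\mathcal M(G)$. Generic ranks are maximal, so
$$\operatorname{rank}M_{R,\,L\cup v}\ \ge\ \operatorname{rank}M'_{R,\,L\cup v}\ >\ \operatorname{rank}M_{R,\,L\setminus v}.$$
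Thus, on $R$, the column $m_v$ is not a combination of the columns indexed by $L\setminus v$. Taking $v\in L$ proves the claim for $Y=L$. Taking $v=x$, when $S_x\not\subseteq F$, extends it to $Y=L\cup x$. ∎

### A.3 Proofs of the Noise and Irreducibility Results

**Proof of Lemma 4.** Rescale each nonzero column of $A_k$ to unit length, adjusting its noise. Set the noise of each zero column to $0$. Subtract an independent copy from every noise vector, including $E$. The convergence persists, all noises are now symmetric, and each $E_j$ has essential supremum $2$.

If $U,W$ are independent symmetric random vectors, then $U+W$ and $U-W$ have the same law and average to $U$. Therefore
$$\Pr(\|U\|>t)\le2\Pr(\|U+W\|>t).$$
The sums $A_kE^{(k)}$ are tight, so each sequence $(E_i^{(k)})_k$ is tight. By Prokhorov's theorem, a tight sequence has a subsequence converging in law. We may thus assume $A_k\to A'$ and $E^{(k)}\to E'$ in law. The entries of $E'$ are independent and symmetric, and $A'E'$ has the law of $AE$.

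Essential suprema of independent variables add. With $c_i=\operatorname{ess\,sup}E'_i\ge0$, projecting onto any vector $u$ gives
$$2\sum_{j}|\langle u,a_j\rangle|=\sum_{i:\,a'_i\ne0}c_i\,|\langle u,a'_i\rangle|.$$
In particular, these $c_i$ are finite. The left side is nondifferentiable at every point of each hyperplane $a_j^\perp$. The right side is differentiable outside the hyperplanes $(a'_i)^\perp$ with $a'_i\neq0$. A hyperplane cannot be covered by finitely many other hyperplanes, so each $a_j$ is parallel to some nonzero $a'_i$. Distinct $j$ need distinct $i$, and both claims follow. ∎

**Proof of Lemma 5.** Condition 2 depends only on $\operatorname{cl}_G$, so it holds for all generic $M$ or for none.

*Suppose 2 holds.* By Lemma 4, every equivalent digraph has at least $|V|$ vertices, which is 1. Suppose a nonempty $U\subseteq L$ had at most one outside child. Then $F=\bigcup_{l\in U}S_l$ would have at most $|U|+1$ elements and support $|U|$ independent vectors of $\ker A$. The columns of $A_{:,F}$ would be dependent and of rank at most one, contradicting 2. So 3 holds.

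*Suppose 2 fails.* Let $F$ index the zero columns of $A$ if there are any, and otherwise a maximal class of two or more parallel columns. Then $F$ is closed, and $\operatorname{cl}_G(\{i\})=F$ for every $i\in F$. Put $U=\{l\in L:S_l\subseteq F\}$. The kernel of $A_{:,F}$ consists of the combinations of latent columns that vanish outside $F$. So Lemma 3 gives
$$|U|=|L|-r_G(V\setminus F,L)=\dim\ker A_{:,F}\ \ge\ \max(1,|F|-1).$$
The outside children of $U$ lie in $F\setminus U$, which has at most one element. So 3 fails.

To see that 1 fails, pick $l\in U$. By Lemma 2 we may replace $G$ by $G^*$. We still have $S_l\subseteq F$, and all out-sets are now closed. Hence every out-set that contains $l$ contains $F$, and therefore $S_l$.

For generic $M$, clear the off-diagonal entries of row $l$ by subtracting multiples of $m_l$ from the other columns. This stays in $\mathcal M(G)$ and preserves $A$. Deleting row and column $l$ leaves an invertible matrix in $\mathcal M(G-l)$, whose mixing matrix is $A_{:,V\setminus l}$ by (1). Since $a_l$ is a multiple of another column, its noise can be merged into that column's noise. By (F2), $\overline{\mathcal P}(G)\subseteq\overline{\mathcal P}(G-l)$. Giving weight zero to all edges at $l$ proves the reverse inclusion. ∎

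### A.4 Proof of the Two Characterizations

**Proof of Theorem 1.** The implication (c) ⇒ (d) is trivial, and (d) ⇒ (a) is Lemma 2.

**(a) ⇒ (b).** Let $Y\supseteq L$ and $|Z|=|Y|$. For any invertible $M$,
$$M_{Z,Y}\text{ is singular}\iff A(M)_{V\setminus Y,\,V\setminus Z}\text{ is singular}.\tag{3}$$
Indeed, the kernel of $A(M)_{V\setminus Y,:}$ is spanned by the $m_v$ with $v\in Y$. Both sides say that this span contains a nonzero vector vanishing on $Z$.

Take $M$ generic for $G$, and $E$ uniform. The law of $A(M)E$ lies in $\overline{\mathcal P}(H)$. By Lemmas 4 and 5, there are a permutation $\pi$ and column-rescaled mixing matrices of $H$ whose column $j$ converges to $a_{\pi(j)}$ for every $j$.

If $Z\notin\operatorname{bases}_H(Y)$, then by (3) the minor on $(V\setminus Y,\,V\setminus Z)$ vanishes in all these matrices. Passing to the limit and applying (3) again gives $\pi(Z)\notin\operatorname{bases}_G(Y)$. Hence
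$$\operatorname{bases}_G(Y)\subseteq\pi(\operatorname{bases}_H(Y)).$$
Exchanging $G$ and $H$ gives $|\operatorname{bases}_H(Y)|\le|\operatorname{bases}_G(Y)|$, so the inclusion is an equality.

**(b) ⇒ (c).** Let $Y$ be $L$ or $L\cup x$. By (F1), $r_G(\pi(Z),Y)=r_H(Z,Y)$ for all $Z$. By Lemma 1, $\pi$ maps the closed sets of $H$ onto those of $G$. So the sets
$$C_v:=\operatorname{cl}_G(S^G_v),\qquad C'_v:=\pi(\operatorname{cl}_H(S^H_v))$$
are closed in $G$. For every closed set $F$ of $G$, applying Lemma 3 to both digraphs gives
$$\#\{v\in Y:C_v\subseteq F\}=\#\{v\in Y:C'_v\subseteq F\}.$$
By induction on $|F|$, we may subtract the contributions of the proper closed subsets of $F$. This leaves
$$\#\{v\in Y:C_v=F\}=\#\{v\in Y:C'_v=F\}.$$
The case $Y=L$ yields a permutation $\sigma$ of $L$ with $C_{\sigma(l)}=C'_l$. The case $Y=L\cup x$ then yields $C_x=C'_x$.

Extend $\sigma$ by the identity on $X$, and let $K$ be $H$ with each $v$ renamed $\sigma(v)$. The out-set of $\sigma(v)$ in $K^*$ is
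$$\sigma(\operatorname{cl}_H(S_v^H))=\sigma\pi^{-1}(C_{\sigma(v)}).$$
By Lemma 2, $K^*$ is therefore a cycle reversal of $G^*$, and
$$G\ \xrightarrow{\ \text{additions}\ }\ G^*\ \xrightarrow{\ \text{one reversal}\ }\ K^*\ \xrightarrow{\ \text{deletions}\ }\ K$$
is the required sequence. Every digraph along it is equivalent to $G$ and has vertex set $V$, so it is irreducible too. ∎

### A.5 Proof that the Readings of Equivalence Agree

**Proof of Proposition 1.** Assume (d). Call a digraph $K$ on $V$ *good* if $A(M)\in\mathcal A(H)$ for almost every $M\in\mathcal M(K)$. The set $\mathcal A(H)$ is $\sigma$-compact, hence measurable. The digraph $H$ is good, and reversals and relabelings preserve goodness.

Admissible additions and deletions preserve it too. Fix the other columns as in the proof of Lemma 2, and let $N\subseteq\mathbb R^{S_v}$ be the exceptional values of column $v$ for the smaller digraph. Those for the larger digraph form $N+\mathbb Rw$. By (2), one set is null exactly when the other is, and Fubini's theorem applies.

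So $G$ is good. Writing $M=D(I-B)$, we get $A(I-B)\in\mathcal A(H)$ for almost every $B$ following $G$. The same holds with $G$ and $H$ exchanged. This gives (e), since the noise can be rescaled and permuted. It gives (f) by continuity.

Conversely, (e) implies (a) by continuity. Under (f), a generic mixing matrix of $G$ lies in the Zariski closure of $\mathcal A(H)$. There are finitely many column permutations, so it lies in the Zariski closure of the rescaled mixing matrices of $H$ under a single permutation. It inherits their identically vanishing minors, which is all that the proof of (a) ⇒ (b) needs. ∎

## Appendix B. Discussion

### B.1 The Two Proofs Side by Side

| Step | DASZ (their numbering) | Here |
|---|---|---|
| From laws to matrices | OICA identifiability (Eriksson and Koivunen, 2004) | Bounded noise (Lemma 4) |
| From matrices to matchings | Path ranks in cyclic digraphs and gammoid duality | Complementary minors, (3) |
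| From equal ranks to equal models | Simplex representations of transversal matroids | One column operation (Lemma 2) |
| Checking single observed vertices | Lemma 9 | No separate step |
| Connecting equivalent digraphs | Lemmas 10, 12, 13 and Corollaries 3, 4 | Counting (Lemma 3) |
| At most one reversal | Placing a row permutation within the sequence | The step from $G^*$ to $K^*$ |

### B.2 Related Work

**Causal models.** Reading cycle reversals as row permutations goes back to Lacerda et al. (2008). Merging the noises of parallel columns appears in Salehkaleybar et al. (2020) and in DASZ. The saturation $G^*$ is the maximal digraph in Theorem 4 of DASZ, and their Lemma 12 already connects the choices for one column through a maximal choice. Here the maximal digraph is defined at the outset and drives the whole argument. The additivity of ranges behind Lemma 4 is familiar from the separation of bounded sources (Pham, 2000).

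**Transversal matroids.** Restricted to the latent columns, the combinatorics is classical:

- Fact (F1) is due to Edmonds (1967) and to Mirsky and Perfect (1967).
- The rule for enlarging one set of a presentation is due to Bondy and Welsh (1971).
- Uniqueness of the maximal presentation is due to Mason and to Bondy (see Bondy, 1972).
- The case $Y=L$ of Lemma 3 is the result on coloop-free transversal matroids in Brualdi and Mason (1972).
- Recovering multiplicities by induction over closed sets follows Mason (1972) and Brualdi and Dinolt (1972).

Lemma 3 reproves the classical count and covers the additional observed column in the same step.

**Linear representations.** Ardila (2007) proved the duality between transversal matroids and strict gammoids through the orthogonality expressed by $Am_l=0$. The closest precedent for our route is Theorem 3.6 of Marcott (2019). He combines the known uniqueness of maximal presentations with elimination to compare the subspaces spanned by vectors with prescribed supports. That is the analogue of our argument for $\ker A$ alone, without the observed columns or the digraph operations.
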